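\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=25mm]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bm}{\mathbf m}
\newcommand{\bn}{\mathbf n}
\newcommand{\bW}{\mathbf W}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\Proof}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
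\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Conditional least squares for two-factor affine diffusions:\\[1mm]
limit laws and consistency in all drift regimes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{2020 Mathematics Subject Classifications}: 60J60, 62F12, 62M05.}
\footnotetext{\textit{Key words and phrases}: affine diffusion, conditional least squares, non-ergodic model, inconsistency.}}

\begin{abstract}
Outside the ergodic case, the limit law of the conditional least squares drift estimator of a continuously observed two-factor affine diffusion has been known in one critical and one supercritical regime. For non-degenerate models we find it in every regime. As a consequence we characterize when the mean reversion parameters are estimated consistently. Consistency fails on an open set of supercritical models, and a Cauchy limit appears at the threshold. We also prove a supercritical limit theorem for any number of factors, allowing complex eigenvalues and Jordan blocks.
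\end{abstract}

\section{Introduction}

The Cox--Ingersoll--Ross (CIR), Vasi\v{c}ek and Heston models of mathematical finance are all affine processes, see Duffie, Filipovi\'c and Schachermayer \cite{DFS}. The affine diffusions on $[0,\infty)\times\RR$ are the solutions of
\begin{equation}\label{sde}
\begin{cases}
dY_t=(a-bY_t)\,dt+\sigma_1\sqrt{Y_t}\,dW_t,\\
dX_t=(\alpha-\beta Y_t-\gamma X_t)\,dt
 +\sigma_2\sqrt{Y_t}\,(\varrho\,dW_t+\sqrt{1-\varrho^2}\,dB_t)+\sigma_3\,dL_t .
\end{cases}
\end{equation}
Here $a,\sigma_1,\sigma_2,\sigma_3\ge0$, $b,\alpha,\beta,\gamma\in\RR$, $|\varrho|\le1$, and $(W,B,L)$ is a standard Wiener process independent of $(Y_0,X_0)$. The model is called subcritical, critical or supercritical according as $\min(b,\gamma)$ is positive, zero or negative. Our subject is the conditional least squares estimator (CLSE) $(\hat a_T,\hat b_T,\hat\alpha_T,\hat\beta_T,\hat\gamma_T)$ computed from $(Y_t,X_t)_{t\in[0,T]}$, as $T\to\infty$.

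Overbeck and Ryd\'en \cite{OR} treated the CLSE for the stationary CIR process. Barczy et al.\ \cite{BDLP1,BDLP2} studied least squares estimators in a critical and in a subcritical submodel of \eqref{sde} with $\beta=0$. Barczy, Nyul and Pap \cite{BNP} did so in the subcritical Heston model.

The closest work is that of Bolyog and Pap \cite{BP}, who considered the full model. They proved asymptotic normality in the subcritical case. Among critical models they treated $b=\beta=\gamma=0$. Among supercritical ones they treated $\gamma<b<0$, assuming $\alpha\beta\le0$ and, if $\sigma_3=0$, also $a>\sigma_1^2/2$. Ben Alaya, Dahbi and Fathallah \cite{BDF} extended this work to a vector-valued $X$ (the AD$(1,n)$ model) and to high frequency observations, again in the subcritical case, a special critical case and a special supercritical case.

We obtain the joint limit law of the five estimators for all $(b,\alpha,\beta,\gamma)\in\RR^4$. It suffices that $a,\sigma_1,\sigma_2>0$ and $|\varrho|<1$; the weaker conditions actually used are given in Section~\ref{s:model}. The table shows the rate $k_T$ for which $k_T(\hat\gamma_T-\gamma)$ then has an almost surely non-zero limit in distribution.

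\begin{center}
\begin{tabular}{lllll}
\hline
 & & $k_T$ & limit & Theorem\\ \hline
$b>0$ & $\gamma>0$ & $T^{1/2}$ & normal & \cite[5.1]{BP}\\
 & $\gamma=0$, $\alpha b\ne a\beta$ & $T^{3/2}$ & normal & \ref{crit1}\\
 & $\gamma=0$, $\alpha b=a\beta$ & $T$ & Dickey--Fuller type & \ref{crit1}\\
 & $\gamma<0$ & $e^{-\gamma T}$ & ratio of independent variables & \ref{sup1}\\ \hline
$b=0$ & $\gamma>0$ & $T^{1/2}$ & mixed normal & \ref{crit2}\\
 & $\gamma=0$, $\beta=0$ & $T$ & diffusion functional & \cite[6.2]{BP}, \ref{crit2}\\
 & $\gamma=0$, $\beta\ne0$ & $T^2$ & diffusion functional & \ref{crit2}\\
 & $\gamma<0$ & $T^{-1/2}e^{-\gamma T}$ & mixed normal & \ref{sup1}\\ \hline
$b<0$ & $\gamma<b/2$, $(\beta,\gamma)\ne(0,b)$ & $e^{(b/2-\gamma)T}$ & mixed normal & \ref{sup2}\\
 & $\gamma=b/2$ & $T^{1/2}$ & Cauchy & \ref{sup2}\\
 & $\gamma>b/2$ & $1$ & Wiener functional & \ref{sup2}\\
 & $(\beta,\gamma)=(0,b)$ & $1$ & Wiener functional & \ref{sup2}\\ \hline
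\end{tabular}
\end{center}

The supercritical regime of \cite{BP} is part of the first row for $b<0$, and its two extra assumptions turn out to be unnecessary. The last two rows show that the consistency of $\hat\gamma_T$ found there does not extend to all supercritical models. Theorem~\ref{cons} gives the exact criterion, and Theorem~\ref{multi} extends its positive part for $b<0$ to any number of factors.

Several ideas come from related models. Separating regressors of different orders by a linear transformation is standard for autoregressions, see Sims, Stock and Watson \cite{SSW}. Replacing an explosive regressor by a deterministic flow goes back to Anderson \cite{And}. Inconsistency caused by an explosive root with two eigenvectors was established for autoregressions by Nielsen \cite{Nie} and by Phillips and Magdalinos \cite{PM}, and we borrow their backward representation for the last row of the table. A threshold at half the leading growth rate is familiar from branching processes, see Kesten and Stigum \cite{KS}. For Gaussian models with arbitrary roots, see Basak and Lee \cite{BL} and Lin and Lototsky \cite{LL}.

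\section{The affine two-factor model}\label{s:model}

A prime denotes transposition, a superscript $T$ is an index, and tuples are read as column vectors. Statements about the norm $\|\cdot\|_p$ of $L^p(\PP)$ are meant for every $p\in[2,\infty)$, and constants $C$ do not depend on time. We take $T\ge1$ and put $T_*:=T-\sqrt T$. The augmented filtration generated by $(Y_0,X_0)$ and $(W,B,L)$ is denoted by $(\cF_t)$. Equation \eqref{sde} has a pathwise unique strong solution \cite[Proposition 2.1]{BP}. Put
\[
\lambda:=-b,\qquad \mu:=-\gamma,\qquad \kappa:=\varrho\sigma_2/\sigma_1,\qquad \tau:=\sigma_2\sqrt{1-\varrho^2}.
\]
In Sections \ref{s:model}--\ref{s:sup} we always assume the following.
\begin{itemize}
\item[(A)] $a>0$, $\sigma_1>0$ and $\tau^2+\sigma_3^2>0$.
\item[(B)] If $b\le0$ and $\gamma\ge b/2$, then $\tau>0$ or $\beta\ne\kappa(b-\gamma)$.
\end{itemize}
Condition (A) is the hypothesis of the subcritical theorem of \cite{BP}. Condition (B) is automatic if $\tau>0$. In the models it excludes, which we do not treat, $X-\kappa Y$ is an Ornstein--Uhlenbeck process driven by $L$ alone.

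The initial value is arbitrary. By conditioning on it and using dominated convergence, we may and do take it to be deterministic in all proofs and moment statements.

The martingale parts of $Y$ and $X$ are
\[
M_t:=\sigma_1\int_0^t\sqrt{Y_v}\,dW_v,\qquad
N_t:=\kappa M_t+\tau\int_0^t\sqrt{Y_v}\,dB_v+\sigma_3L_t .
\]
Let $r:=\beta/(b-\gamma)$ if $\gamma\ne b$, and $r:=0$ if $\gamma=b$. Define
\[
Z:=X-rY,\qquad K:=N-rM,\qquad c:=\alpha-ra,\qquad s:=\sqrt{\tau^2+\sigma_1^2(\kappa-r)^2}.
\]
If $\gamma\ne b$, then $Y$ disappears from the drift of $Z$:
\begin{equation}\label{Z}
dZ_t=(c-\gamma Z_t)\,dt+dK_t,\qquad d\langle K\rangle_t=(s^2Y_t+\sigma_3^2)\,dt .
\end{equation}
For $\gamma\ne b$, the conclusion of (B) says that $s>0$.

The recursion $\frac{d}{dt}\EE Y_t^k=-kb\,\EE Y_t^k+k\bigl(a+\frac{k-1}2\sigma_1^2\bigr)\EE Y_t^{k-1}$ gives, by induction,
\begin{equation}\label{mom}
\|Y_t\|_p\le C\ \ (b>0),\qquad \|Y_t\|_p\le C(1+t)\ \ (b=0),\qquad \|Y_t\|_p\le Ce^{\lambda t}\ \ (b<0).
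\end{equation}
The explicit Laplace transform of $Y_t$ (see \cite[Proposition B.1]{BP}) gives
\begin{equation}\label{lap}
\EE e^{-xY_t}\le\Bigl(1+\frac{\sigma_1^2x}{2}\int_0^te^{\lambda v}\,dv\Bigr)^{-2a/\sigma_1^2},\qquad x\ge0 .
\end{equation}
In particular, $Y_t>0$ a.s.\ for each $t>0$. Finally, set
\[
\eps_t:=e^{-\lambda t/2}\sqrt{Y_t},\qquad
\zeta_t:=\begin{cases}e^{-\mu t}Z_t,&\gamma\ne b,\\ e^{-\lambda t}(X_t+\beta tY_t),&\gamma=b.\end{cases}
\]

\begin{Lem}\label{limits}
{\rm(i)} If $b<0$, then $\eps_t^2$ converges a.s.\ and in every $L^p$ to an a.s.\ positive variable $V_Y$.

{\rm(ii)} If $\gamma<\min(b/2,0)$, then $\zeta_t$ converges a.s.\ and in every $L^p$ to a variable $V_Z$. Given $W$, this variable is normal with positive variance. Hence $V_Z$ has no atoms, and neither does $V_Z/V_Y$ when $b<0$.
\end{Lem}

\Proof
Put $q_t:=r$ if $\gamma\ne b$, and $q_t:=-\beta t$ if $\gamma=b$. By It\^o's formula,
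\begin{equation}\label{dzeta}
d(\eps_t^2)=e^{-\lambda t}(a\,dt+dM_t),\qquad
d\zeta_t=e^{-\mu t}\bigl((\alpha-q_ta)\,dt+dN_t-q_t\,dM_t\bigr).
\end{equation}
Under the respective hypotheses, \eqref{mom} shows that the coefficients of $dt$, $dW$, $dB$ and $dL$ decay exponentially in $L^p$. The convergences follow from the Burkholder--Davis--Gundy (BDG) inequality and the martingale convergence theorem. By \eqref{lap}, $\EE e^{-xV_Y}\le(1+\sigma_1^2x/(2\lambda))^{-2a/\sigma_1^2}\to0$ as $x\to\infty$, so $V_Y>0$ a.s. Since $Y$ and $M$ are functions of $W$, the conditional law of $V_Z$ is normal with variance $\int_0^\infty e^{-2\mu t}(\tau^2Y_t+\sigma_3^2)\,dt>0$.
\proofend

\section{CLSE based on continuous time observations}

For a vector process $g$ and a semimartingale $Q$, write
\[
\Pi_T(g;Q):=\Bigl(\int_0^Tg_tg_t'\,dt\Bigr)^{-1}\int_0^Tg_t\,dQ_t,\qquad \Pi:=\Pi_1 .
\]
With $\chi:=(1,Y)$, the CLSE is given by
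\[
(\hat a_T,-\hat b_T)=\Pi_T(\chi;Y),\qquad
(\hat\alpha_T,-\hat\beta_T,-\hat\gamma_T)=\Pi_T((\chi,X);X).
\]
It is the limit in probability of the discrete time CLSE as the sampling step tends to zero \cite[Lemma 3.3]{BP}. For a possibly random number $q$, define the error vector
\[
E_T(q):=\bigl(\hat a_T-a,\ \ b-\hat b_T,\ \ \hat\alpha_T-\alpha,\ \ \beta-\hat\beta_T+q(\gamma-\hat\gamma_T),\ \ \gamma-\hat\gamma_T\bigr).
\]
Inserting \eqref{sde} and changing the last regressor to $X-qY$, we get
\begin{equation}\label{err}
E_T(q)=\bigl(\Pi_T(\chi;M),\ \Pi_T((\chi,X-qY);N)\bigr).
\end{equation}
Here and below, random constants are taken outside stochastic integrals. Thus $\int(X-qY)\,dN$ means $\int X\,dN-q\int Y\,dN$. Two elementary facts will be used repeatedly.

\smallskip\noindent
(F1) The quadratic covariation matrix of a continuous semimartingale on a compact interval is an a.s.\ limit of sums of products of increments. Hence, where this matrix is non-singular, no non-trivial linear combination of the coordinates has finite variation, even if the coefficients are random. For $(Y,X)$ on $[0,T]$ the determinant is $\sigma_1^2\int_0^TY_t\,dt\int_0^T(\tau^2Y_t+\sigma_3^2)\,dt>0$. So the CLSE exists a.s.

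\smallskip\noindent
(F2) Let $\cB$ be a Wiener process, and let $h$ and $k$ be deterministic and square integrable, with $k\ne0$ in $L^2$. Then $\int h\,d\cB+\iint_{v<u}k(v,u)\,d\cB_v\,d\cB_u$ has no atoms. Indeed, diagonalizing the symmetrization of $k$ writes it as a quadratic polynomial in one normal variable plus an independent term. We call $k$ the kernel. Up to a constant, a product $\int h_1\,d\cB\int h_2\,d\cB$ has this form, with kernel $h_1(v)h_2(u)+h_1(u)h_2(v)$.

\section{Consistency of CLSE}

The next theorem is deduced from the results of Sections \ref{s:crit} and \ref{s:sup}, whose proofs do not use it.

\begin{Thm}\label{cons}
Consider the model \eqref{sde} with $a,\sigma_1,\sigma_2>0$ and $|\varrho|<1$. If $b\ge0$, then $\hat b_T$, $\hat\beta_T$ and $\hat\gamma_T$ are weakly consistent. If $b<0$, then $\hat b_T$ is weakly consistent, and
\begin{itemize}
\item[\rm(i)] $\hat\gamma_T$ is weakly consistent if and only if $\gamma\le b/2$ and $(\beta,\gamma)\ne(0,b)$;
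\item[\rm(ii)] $\hat\beta_T$ is weakly consistent if and only if the condition in {\rm(i)} holds, or $\gamma>b/2$ and $\beta=0$.
\end{itemize}
In every inconsistent case, the error converges in distribution to an a.s.\ non-zero limit.
\end{Thm}

\Proof
The subcritical case is \cite[Theorem 4.1]{BP}. In the other cases apply Theorem \ref{crit1}, \ref{crit2}, \ref{sup1} or \ref{sup2}, and put $r_T:=r$ if $b\ge0$. The second and fourth coordinates of $E_T(r_T)$ always tend to zero in probability. So $\hat b_T\stoch b$ and
\[
\hat\beta_T-\beta=r_T(\gamma-\hat\gamma_T)+o_\PP(1).
\]
Moreover, $k_T(\gamma-\hat\gamma_T)$ converges in distribution to an a.s.\ non-zero limit. Outside cases (iv) and (v) of Theorem \ref{sup2} we have $k_T\to\infty$ and $r_T/k_T\to0$, so both $\hat\beta_T$ and $\hat\gamma_T$ are consistent. In those two cases $k_T=1$. In case (iv), $r_T=r$ vanishes exactly when $\beta=0$. In case (v), $r_T\to V_Z/V_Y\ne0$ a.s., and the error converges jointly with $(V_Y,V_Z)$.
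\proofend

\section{Asymptotic behavior of CLSE: critical case}\label{s:crit}

We begin with a rescaling and two lemmas that serve for all models with $b\ge0$. Let $w_T:=1$ if $b>0$, and $w_T:=T$ if $b=0$. Given a rate $k_T$, put, for $t\in[0,1]$,
\[
Y^T_t:=\frac{Y_{Tt}}{w_T},\quad \chi^T:=(1,Y^T),\quad
(M^T_t,N^T_t):=\frac{(M_{Tt},N_{Tt})}{\sqrt{Tw_T}},\quad
Z^T_t:=\sqrt{\frac T{w_T}}\,\frac{Z_{Tt}}{k_T}.
\]
The normalized error is
\[
\cE_T:=\begin{cases}\diag(\sqrt T,\sqrt T,\sqrt T,\sqrt T,k_T)\,E_T(r),&b>0,\\
\diag(1,T,1,T,k_T)\,E_T(r),&b=0.\end{cases}
\]
By \eqref{err},
\begin{equation}\label{scaled}
\cE_T=\bigl(\Pi(\chi^T;M^T),\ \Pi((\chi^T,Z^T);N^T)\bigr).
\end{equation}

For $b>0$, let $Y_\infty$ have the stationary law of $Y$, and put $\chi_\infty:=(1,Y_\infty)$. The matrix $G:=\EE(\chi_\infty\chi_\infty')$ is invertible. Let $(\bm,\bn)=(m^1,m^2,n^1,n^2)$ be a centered Wiener process whose covariance at time $1$ is
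\[
\EE\left(\begin{bmatrix}\sigma_1^2Y_\infty&\varrho\sigma_1\sigma_2Y_\infty\\
\varrho\sigma_1\sigma_2Y_\infty&\sigma_2^2Y_\infty+\sigma_3^2\end{bmatrix}\otimes\chi_\infty\chi_\infty'\right).
\]

\begin{Lem}\label{Lpos}
If $b>0$, then $\int_0^t\chi^T_v(\chi^T_v)'\,dv\to tG$ a.s., and
$\bigl(\int_0^\cdot\chi^T dM^T,\int_0^\cdot\chi^T dN^T\bigr)\distr(\bm,\bn)$ in $C[0,1]$.
The values at time $1$ converge jointly with any fixed random variable, and their limit is independent of it.
\end{Lem}

\Proof
The process $Y$ does not depend on $\gamma$, so Theorem \ref{erg} applies to it. This gives the first claim and the convergence of the quadratic covariations. Now use parts (i) and (ii) of Theorem \ref{known}.
\proofend

For $b=0$, let $(\cW,\cB)$ be a standard Wiener process on $[0,1]$ and define
\[
\cY_t=at+\cM_t,\quad \cM_t=\sigma_1\int_0^t\sqrt{\cY_v}\,d\cW_v,\quad
\cN_t:=\kappa\cM_t+\tau\int_0^t\sqrt{\cY_v}\,d\cB_v,\quad \psi:=(1,\cY).
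\]
By strong existence, $(\cY,\cM,\cN,\int_0^1\cY\,d\cM,\int_0^1\cY\,d\cN)=\Phi(\cW,\cB)$ for a measurable map $\Phi$. Put $\bW^T_t:=T^{-1/2}(W_{Tt},B_{Tt})$.

\begin{Lem}\label{Lzero}
If $b=0$, then, in the uniform norm,
\[
\Bigl(Y^T,M^T,N^T,\int_0^1Y^TdM^T,\int_0^1Y^TdN^T\Bigr)-\Phi(\bW^T)\stoch0 .
\]
\end{Lem}

\Proof
The process $Y^T$ and the first component of $\Phi(\bW^T)$ solve the same equation, with initial values $Y_0/T$ and $0$. By the comparison theorem, their difference is a non-negative martingale with mean $Y_0/T$. By Doob's inequality it tends to zero uniformly in probability. The remaining differences are then stochastic integrals whose quadratic variations tend to zero in probability. This includes the terms containing $L$, whose quadratic variations carry the factor $\sigma_3^2/T$.
\proofend

\begin{Thm}\label{crit1}
Consider the model \eqref{sde} under {\rm(A)}, with $b>0$ and $\gamma=0$, so that $c=\alpha-a\beta/b$. If $c\ne0$, let $k_T:=T^{3/2}$ and $\cZ_t:=ct$. If $c=0$, let $k_T:=T$ and $\cZ:=n^1-rm^1$. Then, with $\bar\cZ:=\int_0^1\cZ_t\,dt$,
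\[
\cE_T\distr\left(G^{-1}\bm_1,\ \
\begin{bmatrix}G&\bar\cZ\,\EE\chi_\infty\\ \bar\cZ\,\EE\chi_\infty'&\int_0^1\cZ_t^2\,dt\end{bmatrix}^{-1}
\begin{bmatrix}\bn_1\\ \int_0^1\cZ_t\,dn^1_t\end{bmatrix}\right).
\]
The last coordinate of the limit equals $\int_0^1(\cZ_t-\bar\cZ)\,dn^1_t\big/\int_0^1(\cZ_t-\bar\cZ)^2dt$ and is a.s.\ non-zero.
\end{Thm}

\Proof
By \eqref{Z}, $Z_t=Z_0+ct+K_t$. Hence $Z^T\distr\cZ$ jointly with the martingales of Lemma \ref{Lpos}. Theorem \ref{known}(iii) adds the convergence of $\int_0^1Z^TdN^T$ to $\int_0^1\cZ\,dn^1$. Lemma \ref{aver} gives $\int_0^1Z^T_t(Y^T_t-\EE Y_\infty)\,dt\stoch0$. Thus all the integrals in \eqref{scaled} converge jointly.

Since $\EE\chi_\infty$ is the first column of $G$, the Schur complement of $G$ in the limit matrix is $\int_0^1(\cZ_t-\bar\cZ)^2dt$. This is clearly positive if $c\ne0$. It is also positive if $c=0$, because $\cZ$ is then a Wiener process with variance parameter $s^2a/b+\sigma_3^2>0$. The convergence and the formula for the last coordinate follow.

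If $c\ne0$, the numerator in that formula is a non-degenerate normal variable. If $c=0$, write $n^1=h\cZ+\tilde n$ with $h\in\RR$ and a Wiener process $\tilde n$ independent of $\cZ$. If $\tilde n\ne0$, the numerator is non-degenerate normal given $\cZ$. Otherwise $h\ne0$, and the numerator is a constant plus $h\cZ_1\int_0^1(t-\frac12)\,d\cZ_t$, a product of independent normal variables. In no case does it have an atom.
\proofend

\begin{Thm}\label{crit2}
Consider the model \eqref{sde} under {\rm(A)} and {\rm(B)}, with $b=0$ and $\gamma\ge0$.

{\rm(i)} Let $\gamma=0$. If $\beta=0$, let $k_T:=T$ and $\cZ_t:=\alpha t+\cN_t$. If $\beta\ne0$, let $k_T:=T^2$ and $\cZ_t:=-\beta\int_0^t\cY_v\,dv$. Then
\[
\cE_T\distr\bigl(\Pi(\psi;\cM),\ \Pi((\psi,\cZ);\cN)\bigr).
\]

{\rm(ii)} Let $\gamma>0$ and $k_T:=\sqrt T$. Then, with $\xi$ standard normal and independent of $(\cW,\cB)$,
\[
\cE_T\distr\biggl(\Pi(\psi;\cM),\ \Pi(\psi;\cN),\
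\frac{\sigma_2\sqrt{2\gamma}}{s}\,\frac{(\int_0^1\cY_t^2\,dt)^{1/2}}{\int_0^1\cY_t\,dt}\,\xi\biggr).
\]
If $\tau>0$, the last coordinate of each limit is a.s.\ non-zero.
\end{Thm}

\Proof
(i) Here $Z_t=X_t=X_0+\alpha t-\beta\int_0^tY_v\,dv+N_t$. By Lemma \ref{Lzero}, $(Y^T,Z^T,M^T,N^T)\distr(\cY,\cZ,\cM,\cN)$. In view of Theorem \ref{known}(iii) and \eqref{scaled}, it remains to check that $1,\cY,\cZ$ are a.s.\ linearly independent. If $\beta=0$, then $\tau>0$ by (B), and (F1) applies to $(\cY,\cZ)$. If $\beta\ne0$, then $\cZ$ is non-constant and of finite variation, and (F1) applies to $\cY$.

Let $\tau>0$, and let $e_1,e_2$ be the orthonormalization of $1,\cY$ in $L^2[0,1]$. The last coordinate of the limit is a positive multiple of
\[
\int_0^1\cZ\,d\cN-\sum_{j=1}^2\int_0^1e_j\cZ\,dt\int_0^1e_j\,d\cN .
\]
Condition on $\cW$. If $\beta\ne0$, this variable is normal with positive variance. If $\beta=0$, it has the form in (F2) up to a constant, with the continuous kernel
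\[
\tau^2\sqrt{\cY_v\cY_u}\,\Bigl(1-\sum_{j=1}^2\Bigl[e_j(u)\int_v^1e_j\,dt+e_j(v)\int_u^1e_j\,dt\Bigr]\Bigr).
\]
The kernel equals $\tau^2\cY_1>0$ at $(1,1)$, so there is no atom.

(ii) Now $Z^T_t=Z_{Tt}/\sqrt T$. Solving \eqref{Z} and using \eqref{mom} gives $\EE Z_t^2\le C(1+t)$. Hence $\int_0^TZ_t^2\,dt=O_\PP(T^2)$. Also $\sup_{t\le T}Y_t=O_\PP(T)$ by Lemma \ref{Lzero}. Bounding quadratic variations, we get $K_{Tt}=O_\PP(T)$ and $\int_0^{Tt}Z\,dK=O_\PP(T^{3/2})$. For each $t\in[0,1]$, \eqref{Z} and It\^o's formula therefore yield
\begin{align*}
\gamma\int_0^tZ^T_v\,dv&=T^{-3/2}\bigl(Z_0-Z_{Tt}+cTt+K_{Tt}\bigr)\stoch0,\\
\int_0^t\bigl(2\gamma(Z^T_v)^2-s^2Y^T_v\bigr)dv
&=T^{-2}\Bigl(Z_0^2-Z_{Tt}^2+\int_0^{Tt}(2cZ_v+\sigma_3^2)\,dv+2\int_0^{Tt}Z\,dK\Bigr)\stoch0 .
\end{align*}
By Lemma \ref{aver}, both limits persist if the integrands on the left are multiplied by $Y^T_v$ or by $\sqrt{Y^T_v}$. So the Gram matrix of $(\chi^T,Z^T)$ is block diagonal up to $o_\PP(1)$, with last entry $\frac{s^2}{2\gamma}\int_0^1Y^T_t\,dt$. Moreover, $Q^T:=\int_0^\cdot Z^TdN^T$ satisfies
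\[
\langle Q^T,\bW^T\rangle_t=(\varrho\sigma_2,\tau)\int_0^t\sqrt{Y^T_v}\,Z^T_v\,dv\stoch0,\qquad
\langle Q^T\rangle_1=\frac{\sigma_2^2s^2}{2\gamma}\int_0^1(Y^T_t)^2dt+o_\PP(1),
\]
and $\langle Q^T\rangle_{t_0/T}\to0$ for fixed $t_0$. Since $s>0$ by (B), the claim follows from Lemmas \ref{Lzero} and \ref{knight} and from \eqref{scaled}.
\proofend

\begin{Rem}
For $\beta=\gamma=0$, part (i) is Theorem 6.2 of \cite{BP}, except that the summand $\sigma_3^2/2$ in the limit stated there has to be deleted. It comes from $\frac{1}{2T^2}\int_0^T\sigma_3^2\,dt$, which tends to zero. Our proof of convergence also works if $\tau=0$ and $\alpha\ne\kappa a$, since then $\cZ_t=(\alpha-\kappa a)t+\kappa\cY_t$. If $\tau=0$ and $\alpha=\kappa a$, the limit matrix is singular.
\end{Rem}

\section{Asymptotic behavior of CLSE: supercritical case}\label{s:sup}

In this section the words \emph{bounded}, \emph{small} and \emph{slow} have the meaning given in Appendix~\ref{a:int}. We first treat the models in which only $X$ grows exponentially.

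\begin{Thm}\label{sup1}
Consider the model \eqref{sde} under {\rm(A)}, with $\gamma<0\le b$, and let $k_T:=e^{\mu T}/\sqrt{w_T}$.

{\rm(i)} If $b>0$, then
\[
\cE_T\distr\bigl(G^{-1}\bm_1,\ G^{-1}\bn_1,\ 2\mu J_\infty/V_Z\bigr).
\]
Here $(\bm_1,\bn_1)$, $V_Z$ and $J_\infty$ are independent, and $J_\infty$ has the stationary law of the second coordinate of \eqref{sde} with $(\alpha,\beta,\gamma)$ replaced by $(0,0,\mu)$.

{\rm(ii)} If $b=0$, then
\[
\cE_T\distr\bigl(\Pi(\psi;\cM),\ \Pi(\psi;\cN),\ \sigma_2\sqrt{2\mu\cY_1}\,\xi/V_Z\bigr).
\]
Here $(\cW,\cB)$, $V_Z$ and the standard normal variable $\xi$ are independent.

If $\tau>0$, the last coordinate of each limit is a.s.\ non-zero.
\end{Thm}

\Proof
Put $J_t:=\int_0^te^{\mu(v-t)}dN_v$. We have $Z^T_t=\sqrt Te^{-\mu T}Z_{Tt}$ and $e^{-\mu T}Z_t=e^{\mu(t-T)}\zeta_t$. The process $\zeta$ is slow by Lemma \ref{limits}, and $(Y_t/w_T)_{t\le T}$ is bounded by \eqref{mom}. Lemma \ref{slow} gives
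\[
\int_0^1(Z^T_t)^2dt\stoch\frac{V_Z^2}{2\mu},\qquad
\int_0^1\chi^T_tZ^T_t\,dt=O_\PP(T^{-1/2}),\qquad
\int_0^1Z^TdN^T=\frac{V_ZJ_T}{\sqrt{w_T}}+o_\PP(1),
\]
and $J_T=O_\PP(\sqrt{w_T})$. Hence, by \eqref{scaled},
\[
\cE_T=\Bigl(\Pi(\chi^T;M^T),\ \Pi(\chi^T;N^T),\ \frac{2\mu J_T}{V_Z\sqrt{w_T}}\Bigr)+o_\PP(1).
\]

(i) By Lemma \ref{Lpos}, $\bigl(V_Z,\int_0^1\chi^TdM^T,\int_0^1\chi^TdN^T\bigr)\distr(V_Z,\bm_1,\bn_1)$. Replacing $V_Z$ by $\zeta_{T_*}$ and stopping the integrals at $T_*/T$ changes the left side by $o_\PP(1)$ and makes it $\cF_{T_*}$-measurable. The pair $(Y,J)$ is the subcritical diffusion described in the statement, and its second moments are bounded. By the Markov property and Theorem \ref{erg},
\[
\EE\bigl|\EE(g(J_T)\,|\,\cF_{T_*})-\EE g(J_\infty)\bigr|\le Ce^{-\delta\sqrt T}
\]
for every Borel function $g$ with $|g|\le1$. This proves the joint convergence and the independence. By the same theorem, $J_\infty$ has a density.

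(ii) Put $Q^T_t:=T^{-1/2}\int_0^{Tt}e^{\mu(v-T)}dN_v$, so that $Q^T_1=J_T/\sqrt T$. Then $\langle Q^T,\bW^T\rangle_t=O_\PP(T^{-1/2})$ and $\langle Q^T\rangle_{t_0/T}\to0$. Since $Y^T$ converges in distribution in $C[0,1]$,
\[
\langle Q^T\rangle_1=\int_0^Te^{2\mu(v-T)}\Bigl(\sigma_2^2Y^T_{v/T}+\frac{\sigma_3^2}T\Bigr)dv=\frac{\sigma_2^2Y^T_1}{2\mu}+o_\PP(1).
\]
Apply Lemma \ref{Lzero}, and Lemma \ref{knight} with $U=V_Z$.
\proofend

If $b<0$, the noise itself grows exponentially, and all the integrals in \eqref{err} are dominated by times close to $T$. The limit is therefore described on the half-line $u\le0$, where $u$ corresponds to time $T+u$.

Let $(\cW_u,\cB_u)_{u\le0}$ be a standard Wiener process and $\xi$ a standard normal variable. They are taken independent of each other, of $V_Y$ and, when it is defined, of $V_Z$. Stochastic integrals are It\^o integrals for increasing $u$. Put
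\[
y_u:=V_Ye^{\lambda u},\qquad d\fm_u:=\sigma_1\sqrt{y_u}\,d\cW_u,\qquad
d\fn_u:=\kappa\,d\fm_u+\tau\sqrt{y_u}\,d\cB_u .
\]
With all integrals taken over $(-\infty,0]$, define
\[
\Lambda(g;Q):=\begin{bmatrix}1&\int g'\,du\\0&\int gg'\,du\end{bmatrix}^{-1}
\begin{bmatrix}\int dQ\\ \int g\,dQ\end{bmatrix}.
\]

\begin{Thm}\label{sup2}
Consider the model \eqref{sde} under {\rm(A)} and {\rm(B)}, with $b<0$. Then
\[
\diag\bigl(Te^{-\lambda T/2},e^{\lambda T/2},Te^{-\lambda T/2},e^{\lambda T/2},k_T\bigr)E_T(r_T)
\distr\bigl(\Lambda(y;\fm),\ \Lambda((y,z);\fn)\bigr),
\]
jointly with $V_Y$ and, when it is defined, $V_Z$. The quantities $k_T$, $r_T$ and $z$ are as follows.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{lllll}
 & & k_T & r_T & z_u\\ \hline
{\rm(i)}&\gamma<b/2,\ \gamma\ne b& e^{(\mu-\lambda/2)T}& r& V_Ze^{\mu u}\\
{\rm(ii)}&\gamma=b,\ \beta\ne0& e^{\lambda T/2}& -\beta T& (V_Z-\beta V_Yu)e^{\lambda u}\\
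{\rm(iii)}&\gamma=b/2& \sqrt T& r& s\sqrt{V_Y}\,\xi\,e^{\mu u}\\
{\rm(iv)}&\gamma>b/2& 1& r& \int_{-\infty}^ue^{\mu(u-v)}(d\fn_v-r\,d\fm_v)\\
{\rm(v)}&\gamma=b,\ \beta=0& 1& X_T/Y_T& -\int_u^0e^{\lambda(u-v)}(d\fn_v-R\,d\fm_v)
\end{array}
\]
In case {\rm(v)}, $R:=V_Z/V_Y$, the process $z$ is not adapted, and by definition
\begin{equation}\label{anti}
\int z\,d\fn:=-\int_{-\infty}^0\Bigl(\int_{-\infty}^ue^{\lambda(v-u)}d\fn_v\Bigr)(d\fn_u-R\,d\fm_u)
-\frac{(\sigma_2^2-R\varrho\sigma_1\sigma_2)V_Y}{\lambda}.
\end{equation}
If $\tau>0$, the last coordinate of the limit is a.s.\ non-zero in all five cases.
\end{Thm}

\Proof
\emph{Step 1: the normal equations.} For $u\in[-T,0]$ write $t=T+u$, and put
\[
y^T_u:=e^{-\lambda T}Y_t,\qquad z^T_u:=\frac{X_t-r_TY_t}{k_Te^{\lambda T/2}},\qquad
(d\fm^T_u,d\fn^T_u):=e^{-\lambda T/2}(dM_t,dN_t).
\]
Let $g:=(y^T,z^T)$. By \eqref{err}, the vector $x$ of the last three normalized errors solves
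\begin{equation}\label{normal}
\begin{bmatrix}1&\int g'\,du\\ T^{-1}\int g\,du&\int gg'\,du\end{bmatrix}x
=\begin{bmatrix}\int d\fn^T\\ \int g\,d\fn^T\end{bmatrix},
\end{equation}
with integrals over $[-T,0]$. The first two errors solve the same system with $g=y^T$ and with $\fm^T$ in place of $\fn^T$. It suffices to prove that the integrals in these systems converge jointly, and that $y$ and $z$ are a.s.\ linearly independent.

\emph{Step 2: freezing the slow factors in cases {\rm(i)--(iv)}.} Extend $(W,B)$ independently to negative times, and include the extension in $\cF_0$. Put $M^\circ:=\sigma_1W$ and $N^\circ:=\kappa\sigma_1W+\tau B$. Then
\[
y^T_u=e^{\lambda u}\eps_t^2,\qquad d\fm^T_u=e^{\lambda u/2}\eps_t\,dM^\circ_t,\qquad
d\fn^T_u=e^{\lambda u/2}\bigl(\eps_t\,dN^\circ_t+\sigma_3e^{-\lambda t/2}dL_t\bigr).
\]
The process $\eps$ is slow with limit $\sqrt{V_Y}$, and $e^{-\lambda t/2}$ is small. We claim the following.
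\begin{quote}
$(*)$ Each integral in Step 1 differs by $o_\PP(1)$ from its counterpart in the theorem, evaluated at $(\cW_u,\cB_u)=(W_{T+u}-W_T,B_{T+u}-B_T)$. In case (iii), $s\sqrt{V_Y}\,\xi$ is to be replaced by $\zeta_T/\sqrt T$.
\end{quote}
For the integrals not containing $z^T$, this is Lemma \ref{slow}. In cases (i), (ii) and (iii), respectively,
\[
z^T_u=e^{\mu u}\zeta_t,\qquad z^T_u=e^{\lambda u}(\zeta_t-\beta u\eps_t^2),\qquad z^T_u=e^{\mu u}\zeta_t/\sqrt T .
\]
In (i) and (ii), $\zeta$ is slow with limit $V_Z$. In (iii), \eqref{dzeta}, \eqref{mom} and the BDG inequality give $\|\zeta_t-\zeta_v\|_p\le C(1+|t-v|^{1/2})$, so $(\zeta_t/\sqrt T)_{t\le T}$ is slow. Lemma \ref{slow} proves $(*)$ in these three cases.

For any $\eta>0$, Lemma \ref{slow}, applied with $t$ in the role of $T$, also shows that
\begin{equation}\label{OU}
\int_0^te^{\eta(v-t)}e^{-\lambda v/2}dN_v=\eps_t\int_{-\infty}^te^{\eta(v-t)}dN^\circ_v+\text{a small process}.
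\end{equation}
The same holds for $M$ and $M^\circ$. In case (iv), take $\eta:=\lambda/2-\mu>0$. Solving \eqref{Z} gives
\[
e^{-\lambda t/2}Z_t=e^{-\eta t}Z_0+\int_0^te^{\eta(v-t)}e^{-\lambda v/2}(c\,dv+dK_v)=\eps_tH_t+\text{a small process},
\]
where $H_t:=\int_{-\infty}^te^{\eta(v-t)}(dN^\circ_v-r\,dM^\circ_v)$. This process is adapted, stationary and Gaussian, hence bounded. Since $z^T_u=e^{\lambda u/2}e^{-\lambda t/2}Z_t$, a second application of Lemma \ref{slow} replaces $z^T_u$ by $\sqrt{V_Y}e^{\lambda u/2}H_{T+u}$ in all the integrals. This is the process $z$ of case (iv), so $(*)$ holds.

\emph{Step 3: proof of $(*)$ in case {\rm(v)}.} Here $\zeta_t=e^{-\lambda t}X_t$, $\zeta_T=r_T\eps_T^2$, and $r_T\to R$ a.s. Integrating \eqref{dzeta} from $t$ to $T$, we obtain
\[
z^T_u=-\int_u^0e^{\lambda(u-v)}(d\fn^T_v-r_T\,d\fm^T_v)-\frac{\alpha-r_Ta}{\lambda}\,e^{-\lambda T/2}(1-e^{\lambda u}).
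\]
The last term tends to zero in the norms of $L^1[-T,0]$ and $L^2[-T,0]$. For fixed $u$, Lemma \ref{slow} gives
\[
\Bigl\|\int_u^0e^{\lambda(u-v)}d\fn^T_v-\sqrt{V_Y}\int_u^0e^{\lambda(u-v)}e^{\lambda v/2}dN^\circ_{T+v}\Bigr\|_2\to0 .
\]
Both terms have $L^2(\PP)$-norm at most $Ce^{\lambda u/2}$, and the same statements hold for $\fm^T$. By dominated convergence, the differences tend to zero in probability in $L^1(du)$ and in $L^2(du)$, as does $y^T-y$. This proves $(*)$ for the integrals with respect to $du$.

For the stochastic integral, put $P_t:=\int_0^te^{\lambda v}dN_v$. Integration by parts gives
\[
\int_0^TX\,dN=\zeta_TP_T-\int_0^TP\,d\zeta-\langle N\rangle_T,\qquad
\int_0^TY\,dN=\eps_T^2P_T-\int_0^TP\,d(\eps^2)-\langle M,N\rangle_T .
\]
Subtract $r_T$ times the second identity from the first. The boundary terms cancel, and so
\begin{align*}
\int z^Td\fn^T={}&-\int_0^Te^{\lambda(t-T)}\bigl(e^{-3\lambda t/2}P_t\bigr)e^{-\lambda t/2}
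\bigl((\alpha-r_Ta)\,dt+dN_t-r_T\,dM_t\bigr)\\
&-e^{-\lambda T}\bigl(\langle N\rangle_T-r_T\langle M,N\rangle_T\bigr).
\end{align*}
The process $e^{-3\lambda t/2}P_t$ is the left side of \eqref{OU} with $\eta=3\lambda/2$. By Lemma \ref{slow}, the $dt$-term is $o_\PP(1)$, and the rest of the first line gives the double integral in \eqref{anti}. The second line converges to the last term of \eqref{anti}. Thus $(*)$ holds.

\emph{Step 4: passage to the limit.} The approximations in $(*)$ are polynomials in $\sqrt{V_Y}$ and, depending on the case, in $V_Z$, $R$ or $\zeta_T/\sqrt T$. Each of these variables is within $o_\PP(1)$ of an $\cF_{T_*}$-measurable one.

The coefficients of the polynomials are fixed measurable functions of $(W_{T+u}-W_T,B_{T+u}-B_T)_{u\le0}$, whose law does not depend on $T$. They can therefore be approximated in probability, uniformly in $T$, by functions of the increments on $[T-u_0,T]$ with $u_0$ large and fixed. Such functions are independent of $\cF_{T_*}$ once $\sqrt T>u_0$. So the coefficients are asymptotically independent of the variables.

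In case (iii), the martingale part of $\zeta$ has quadratic variation $\int_0^T(s^2\eps_t^2+\sigma_3^2e^{-\lambda t})\,dt\sim s^2V_YT$. Theorem \ref{known}(ii) gives $(V_Y,\zeta_T/\sqrt T)\distr(V_Y,s\sqrt{V_Y}\,\xi)$. The integrals of Step 1 thus converge jointly in all five cases.

\emph{Step 5: non-degeneracy.} In cases (i)--(iii), $y$ and $z$ are linearly independent by their explicit form, Lemma \ref{limits} and (B). In cases (iv) and (v), $y$ is smooth and $z$ has quadratic variation $s^2y_u\,du$ or $(\tau^2+\sigma_1^2(\kappa-R)^2)y_u\,du$, respectively. The first is positive by (B), and the second is positive because $R$ has no atoms. So (F1) gives linear independence, and the convergence is proved.

Finally, let $\tau>0$. The last coordinate of the limit is a positive multiple of
\[
\Theta:=\int z\,d\fn-2\lambda\int e^{\lambda u}z_u\,du\int e^{\lambda u}\,d\fn_u .
\]
Condition on everything except $\cB$. In cases (i)--(iii), $\Theta$ is normal with positive variance. In the other two cases we use (F2).

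In case (iv), the first term has kernel $\tau^2V_Ye^{\mu(u-v)+\lambda(u+v)/2}$. Also, $\int e^{\lambda u}z_u\,du$ is a constant plus $\int h\,d\cB$, where $h$ is continuous and $h(0)=0$. Hence the kernel of $\Theta$ is continuous and equals $\tau^2V_Y>0$ at $(0,0)$.

In case (v), $2\lambda\int e^{\lambda u}z_u\,du=-\int e^{\lambda v}(d\fn_v-R\,d\fm_v)$. So the kernel of $\Theta$ is $\tau^2V_Ye^{3\lambda v/2}(2e^{3\lambda u/2}-e^{-\lambda u/2})$, which is non-zero. In all cases $\PP(\Theta=0)=0$.
\proofend

\begin{Rem}
If $\gamma<b$, then $V_Z=\lim e^{\gamma t}X_t$ and $e^{\lambda T/2}/k_T\to0$, so $r_T$ may be replaced by $0$ in case (i). This gives the conclusion of \cite[Theorem 7.3]{BP} under (A) alone.
\end{Rem}

\begin{Rem}
In case (iii), the component of $e^{\lambda u/2}$ orthogonal to $y$ is $h(u)=e^{\lambda u/2}-\frac43e^{\lambda u}$. We have $\int h^2du=1/(9\lambda)$ and $\int h^2e^{\lambda u}du=7/(270\lambda)$. Hence $\sqrt T(\hat\gamma_T-\gamma)$ converges to a ratio of independent centered normal variables, namely to the centered Cauchy law with scale $(\sigma_2/s)\sqrt{21|b|/10}$.
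\end{Rem}

\section{Asymptotic behavior of CLSE: supercritical case with several factors}

Keep $Y$ and $M$ as before, and let $X$ be the $\RR^n$-valued solution of
\[
dX_t=(\alpha-\beta Y_t-\gamma X_t)\,dt+dN_t,\qquad dN_t=\kappa\,dM_t+\sqrt{Y_t}\,\tau\,dB_t+\sigma_3\,dL_t .
\]
Now $\alpha,\beta,\kappa\in\RR^n$, $\gamma,\tau,\sigma_3\in\RR^{n\times n}$, and $B$, $L$ and $\cB$ are $n$-dimensional. For $\sigma_3=0$ this is the model of \cite{BDF}. Put $S:=(Y,X)$. The CLSE is $[\hat\alpha_T,-\hat\beta_T,-\hat\gamma_T]'=\Pi_T((1,S);X')$. Define
\[
A:=-\begin{bmatrix}b&0\\ \beta&\gamma\end{bmatrix},\qquad
\cK(x):=[x,Ax,\dots,A^nx],\qquad \Delta_T:=[\beta-\hat\beta_T,\ \gamma-\hat\gamma_T].
\]
If every eigenvalue of $A$ has geometric multiplicity one, then $I,A,\dots,A^n$ are linearly independent. In that case $e^{Au}=\sum_{j=0}^n\phi_j(u)A^j$ for a unique function $\phi=(\phi_0,\dots,\phi_n)$.

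\begin{Thm}\label{multi}
Let $a,\sigma_1>0$ and $b<0$, and let $\tau$ be invertible. Suppose that every eigenvalue of $A$ has geometric multiplicity one and real part at least $\lambda/2$, and that those with real part $\lambda/2$ are algebraically simple. Then $\Delta_T\stoch0$ and
\[
Y_T^{-1/2}\bigl[T(\hat\alpha_T-\alpha),\ \Delta_T\cK(S_T)\bigr]'\distr\Lambda(\phi;\tilde\fn'),\qquad
d\tilde\fn_u:=e^{\lambda u/2}(\sigma_1\kappa\,d\cW_u+\tau\,d\cB_u).
\]
The limit is a centered normal matrix.
\end{Thm}

\Proof
Split $\RR^{n+1}$ into the two $A$-invariant subspaces belonging to the eigenvalues with real part greater than $\lambda/2$ and equal to $\lambda/2$. Let $D_T$ act as the identity on the first and as multiplication by $T^{-1/2}$ on the second. It commutes with $A$. Put $U^T_t:=D_Te^{-At}S_t$. We have
\[
d(e^{-At}S_t)=e^{-At}\bigl((a,\alpha)\,dt+d(M_t,N_t)\bigr).
\]
The operator $e^{\lambda t/2}e^{-At}$ decays exponentially on the first subspace and stays bounded on the second. By \eqref{mom} and the BDG inequality, $U^T$ is slow.

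Up to scalars, $A$ has finitely many complex left eigenvectors $w=[w_0,w_1]$, where $w_0$ is a scalar. We show that $1/|wU^T_T|=O_\PP(1)$ for each of them. If $w_1=0$, the eigenvalue is $\lambda$, and $wU^T_T\to w_0V_Y\ne0$. Otherwise let $\nu$ be the real part of the eigenvalue, and put $d_T:=1$ if $\nu>\lambda/2$ and $d_T:=T^{-1/2}$ if $\nu=\lambda/2$. Given $(W,L)$, the real and imaginary parts of $wU^T_T$ are normal, and their variances add up to
\[
d_T^2\,|w_1\tau|^2\int_0^Te^{-2\nu t}Y_t\,dt .
\]
By Lemma \ref{limits}(i) this has an a.s.\ positive limit. One of the two variances is at least half of the sum, and the assertion follows.

By the criterion of Hautus \cite{Hau}, $\cK(x)$ is invertible if and only if $wx\ne0$ for all left eigenvectors $w$. So $\cK(x)^{-1}$ is bounded on each compact set $\{|x|\le C,\ \min_w|wx|\ge1/C\}$. Consequently $\cK(U^T_T)^{-1}=O_\PP(1)$.

Since $\cK(S_T)=e^{AT}D_T^{-1}\cK(U^T_T)$, we have
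\[
g_u:=\cK(S_T)^{-1}S_{T+u}=\cK(U^T_T)^{-1}e^{Au}U^T_{T+u}.
\]
The normalized error in the theorem solves \eqref{normal} with this $g$ and with $d\fn^T_u$ replaced by $Y_T^{-1/2}dN'_{T+u}$. As in Step 2 above, Lemma \ref{slow} allows us to freeze $U^T$ and $\eps$ at time $T$, and to drop $L$, at a cost of $o_\PP(1)$. Because $e^{Au}x=\cK(x)\phi(u)$, this replaces $g$ by $\phi$ and the noise by a copy of $\tilde\fn'$. The functions $\phi_j$ are linearly independent, since $\phi_j^{(i)}(0)=\delta_{ij}$ for $i,j\le n$. The limit law follows.

Finally, $\sqrt{Y_T}\,\cK(S_T)^{-1}=\eps_T\,\cK(U^T_T)^{-1}D_Te^{\lambda T/2}e^{-AT}\stoch0$, whence $\Delta_T\stoch0$.
\proofend

For $n=1$, the spectral condition is the one in Theorem \ref{cons}(i), so it is also necessary for consistency. We do not prove necessity for $n\ge2$.

\appendix
\bigskip
\noindent{\bf\Large Appendix}

\section{Stationarity and exponential ergodicity}

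The following is due to Bolyog and Pap \cite{BP16}; see also \cite[Theorems A.1, A.2 and B.2]{BP}.

\begin{Thm}\label{erg}
Assume {\rm(A)}, $b>0$ and $\gamma>0$. Then \eqref{sde} has a unique stationary law, that of a vector $(Y_\infty,X_\infty)$ with a density and finite moments of all orders. For every Borel function $f$ that is integrable under this law, $T^{-1}\int_0^Tf(Y_t,X_t)\,dt\to\EE f(Y_\infty,X_\infty)$ a.s. There are $C,\delta>0$ such that
\[
\bigl|\EE\bigl(g(Y_t,X_t)\,|\,Y_0=y,X_0=x\bigr)-\EE g(Y_\infty,X_\infty)\bigr|\le C(1+y^2+x^2)e^{-\delta t}
\]
for all $t,y\ge0$, $x\in\RR$ and Borel functions $g$ with $|g|\le1$.
\end{Thm}

\section{Integrals with slowly varying factors}\label{a:int}

A family $H=(H^T_t)_{0\le t\le T}$ of continuous adapted processes is \emph{bounded} if $\sup_T\sup_{t\le T}\|H^T_t\|_p<\infty$ for all $p$. A bounded family is \emph{small} if $\sup_{T_*\le t\le T}\|H^T_t\|_p\to0$ for all $p$. It is \emph{slow} if $\sup_{T_*\le t\le T}\|H^T_t-H^T_T\|_p\to0$ for all $p$. A single process is identified with the family of its restrictions.

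A bounded process that converges in every $L^p$ is slow. By H\"older's inequality, products of slow families are slow, and the product of a small and a bounded family is small.

\begin{Lem}\label{slow}
Let $f$ be a Borel function on $(-\infty,0]$ with $|f(u)|\le Ce^{\delta u}$ for some $\delta>0$. Let $\Xi_t$ be either $t$ or an $(\cF_t)$-Wiener process, and put $I_T(H):=\int_0^Tf(t-T)H^T_t\,d\Xi_t$.

{\rm(i)} If $H$ is bounded, then $\sup_T\|I_T(H)\|_p<\infty$. If $H$ is small, then $\|I_T(H)\|_p\to0$.

{\rm(ii)} If $H$ is bounded and $U$ is slow, then $\|I_T(UH)-U^T_TI_T(H)\|_p\to0$.
\end{Lem}

\Proof
For adapted integrands and $0\le t_1\le t_2\le T$, the BDG and Minkowski inequalities give
\[
\Bigl\|\int_{t_1}^{t_2}f(t-T)H^T_t\,d\Xi_t\Bigr\|_p\le Ce^{\delta(t_2-T)}\sup_{t_1\le t\le t_2}\|H^T_t\|_p .
\]
So all contributions from $[0,T_*]$ are $O(e^{-\delta\sqrt T})$, and (i) follows. Since $U^T_{T_*}$ is $\cF_{T_*}$-measurable, the remaining part of the difference in (ii) equals
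\[
\int_{T_*}^Tf(t-T)(U^T_t-U^T_{T_*})H^T_t\,d\Xi_t+(U^T_{T_*}-U^T_T)\int_{T_*}^Tf(t-T)H^T_t\,d\Xi_t .
\]
Both terms tend to zero in $L^p$, by the same bound and H\"older's inequality.
\proofend

\begin{Lem}\label{aver}
Let $f^T$ converge in distribution in $C[0,1]$. Suppose that $\int_0^1|g^T_v|\,dv=O_\PP(1)$ and that $\int_0^tg^T_v\,dv\stoch0$ for each $t\in[0,1]$. Then $\int_0^tf^T_vg^T_v\,dv\stoch0$ for each $t\in[0,1]$.
\end{Lem}

\Proof
For fixed $j$, the claim holds with $f^T_{\lfloor jv\rfloor/j}$ in place of $f^T_v$. The error of this replacement is at most $\sup_{|v-t|\le1/j}|f^T_v-f^T_t|\int_0^1|g^T_v|\,dv$. By tightness, it tends to zero in probability as $T\to\infty$ and then $j\to\infty$.
\proofend

\section{Limit theorems for continuous local martingales}

We use three known results. All local martingales below are continuous and start at zero. In the next theorem they may be vector-valued.

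\begin{Thm}\label{known}
{\rm(i) (Ethier and Kurtz \cite[Theorem 7.1.4]{EK})} If $Q^T$ are local martingales and $\langle Q^T\rangle_t\stoch t\Sigma$ for each $t$, with $\Sigma$ deterministic, then $Q^T$ converges in distribution in $C[0,1]$ to a centered Wiener process with covariance $\Sigma$ at time $1$.

{\rm(ii) (van Zanten \cite[Theorem 4.1]{Zan})} If $Q$ is a local martingale and $T^{-1}\langle Q\rangle_T\stoch\eta\eta'$ for a random square matrix $\eta$, then $(T^{-1/2}Q_T,U)\distr(\eta\xi,U)$ for every random vector $U$. Here $\xi$ is standard normal and independent of $(\eta,U)$.

{\rm(iii) (Kurtz and Protter \cite[Theorem 2.2]{KP})} Let $Q^T$ be local martingales with $\sup_T\EE\operatorname{tr}\langle Q^T\rangle_1<\infty$, and let $H^T$ be continuous and adapted. If $(H^T,Q^T)\distr(H,Q)$ in $C[0,1]$, then $(H^T,Q^T,\int H^TdQ^T)\distr(H,Q,\int H\,dQ)$.
\end{Thm}

The last lemma is a variant of the asymptotic Knight theorem, see Revuz and Yor \cite[Chapter XIII, \S2]{RY}. Recall that $\bW^T_t=T^{-1/2}(W_{Tt},B_{Tt})$.

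\begin{Lem}\label{knight}
Let $Q^T$ be real local martingales for $(\cF_{Tt})_{t\in[0,1]}$, and let $F\ge0$ be a finite measurable function of a path. Suppose that, for all $t\in[0,1]$ and $t_0>0$,
\[
\langle Q^T,\bW^T\rangle_t\stoch0,\qquad \langle Q^T\rangle_{t_0/T}\stoch0,\qquad \langle Q^T\rangle_1-F(\bW^T)\stoch0 .
\]
Then, for every $\cF_\infty$-measurable variable $U$ and every measurable vector-valued map $\Psi$,
\[
\bigl(U,\Psi(\bW^T),Q^T_1\bigr)\distr\bigl(U,\Psi(\bW),\sqrt{F(\bW)}\,\xi\bigr),
\]
where $U$, the standard Wiener process $\bW$ and the standard normal variable $\xi$ are independent.
\end{Lem}

\Proof
By the Kunita--Watanabe inequality, the increment of $\langle Q^T,\bW^T\rangle$ over an interval of length $\ell$ is at most $C(\ell\langle Q^T\rangle_1)^{1/2}$. So the first convergence is uniform in $t$.

Fix $\theta\in\RR$ and $j>0$. Let $\tilde Q$ be $Q^T$ stopped when its quadratic variation reaches $j$, and put $\Gamma_T:=\exp(i\theta\tilde Q_1+\frac12\theta^2\langle\tilde Q\rangle_1)$. For a deterministic step function $h$, the stochastic exponential of $i(\theta\tilde Q+\int h'\,d\bW^T)$ is a martingale bounded uniformly in $T$. Its value at $t_0/T$ tends to $1$ in probability. Its value at $1$ is $\Gamma_T\exp(i\int_0^1h'\,d\bW^T+\frac12\int_0^1|h|^2dt)+o_\PP(1)$. Hence
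\[
\EE\bigl(1_D\,\Gamma_T\,g(\bW^T)\bigr)\to\PP(D)\,\EE g(\bW)
\]
for $D\in\cF_{t_0}$ and $g(w)=\exp(i\int_0^1h'\,dw)$.

These functions $g$ span a dense subspace of $L^1$ of Wiener measure, $|\Gamma_T|\le e^{\theta^2j/2}$, and the law of $\bW^T$ does not depend on $T$. So the convergence extends to all bounded measurable $g$, and by approximation to all $D\in\cF_\infty$. Apply it to $g\,e^{-\theta^2F/2}1_{\{F<j\}}$. Since $\PP(F(\bW^T)<j\le\langle Q^T\rangle_1)\to0$, we obtain
\[
\EE\bigl(1_D\,e^{i\theta Q^T_1}(g1_{\{F<j\}})(\bW^T)\bigr)\to\PP(D)\,\EE\bigl((g\,e^{-\theta^2F/2}1_{\{F<j\}})(\bW)\bigr).
\]
Letting $j\to\infty$ completes the proof.
\proofend

\end{document}
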